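\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}

\title{Critical points forced at infinity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $f$ be a smooth function on $\R^n$, not necessarily bounded from below, whose limiting subdifferential at infinity does not contain the origin. For $n\ne4,5$ we compute the least number of critical points of a Morse function that agrees with $f$ outside a compact set. This number is the bound given by the Morse inequalities plus two terms coming from fundamental groups. It vanishes exactly when the level sets $f^{-1}(\pm T)$ are contractible for large $T$. For semi-algebraic $f$ we determine in every dimension when all critical points can be removed in this way. In dimension five contractibility is not sufficient, even for polynomials. For polynomials in $n\ge8$ variables the question is algorithmically undecidable.
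\end{abstract}

\maketitle

\section{Introduction}

Many existence theorems in optimization obtain a solution from information about the objective function far from the origin. Kim, Nguyen and Pham \cite{KNP} collected the first order part of this information in one set, the \emph{limiting subdifferential at infinity} $\partial f(\infty)$; see \cite{NP} and \cite{BN} for its Clarke and convex counterparts. They proved that a lower semi-continuous function which is bounded from below and satisfies
\begin{equation}\label{reg}
0\notin\partial f(\infty)
\end{equation}
has a minimizer, and that its small linear perturbations have minimizers too \cite[Theorems 6.4 and 6.5]{KNP}.

Without the lower bound, condition \eqref{reg} may or may not produce a solution of the Fermat rule $\nabla f(x)=0$. It holds for $x_1^2-x_2^2$, every compactly supported perturbation of which has a critical point. It also holds for $x_1^3-x_1+x_2^2$, whose two critical points can be cancelled. We say that a smooth function $f$ \emph{forces a critical point} if every smooth function that agrees with $f$ outside a compact set has one. This paper asks which functions satisfying \eqref{reg} force critical points, and how many. The answer is the most that any existence or multiplicity theorem can conclude from the behavior of $f$ at infinity.

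\subsection*{Contributions}
Let $f\colon\R^n\to\R$ be smooth and satisfy \eqref{reg}, and put $L_\pm:=f^{-1}(\pm T)$ with $T$ large.

\begin{itemize}
\item For $n\ne4,5$, the least number of critical points of a Morse function that agrees with $f$ outside a compact set is
$$m(f)=\sum_{k=0}^n(b_k+2t_k)+2e_-+2e_+$$
(Theorem~\ref{count}). Here $b_k$ is the rank of $\widetilde H_{k-1}(L_-)$ and $t_k$ is the least number of generators of its torsion subgroup. For connected $L_\pm$, the number $e_\pm$ is the least number of normal generators of $\pi_1(L_\pm)$ minus the least number of generators of $H_1(L_\pm)$. The same lower bound holds after every perturbation of order $o(\|x\|)$ that preserves \eqref{reg}.

\item For $n\ne4,5$, the function $f$ forces a critical point if and only if $L_-$ or $L_+$ is not contractible. This is also equivalent to the validity of the Fermat rule, at a point or at infinity, for every smooth perturbation of order $o(\|x\|)$ (Theorem~\ref{exist}). Boundedness from below is the case $L_-=\emptyset$.

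\item Let $f$ be semi-algebraic and $n$ arbitrary. Then $f$ fails to force a critical point if and only if, on a large sphere, the sets $\{f\le0\}$ and $\{f\ge0\}$ are diffeomorphic by a map fixing their common boundary pointwise. For $n\ne5$ this means that both sets are contractible (Theorem~\ref{semi}).

\item Three phenomena occur among homogeneous polynomials with $\partial f(\infty)=\emptyset$ (Section~\ref{S6}). For $n\ge6$, four nondegenerate critical points may be forced although the degree, the critical groups and the Conley index are trivial. For $n=5$, a critical point may be forced although $L_-$ and $L_+$ are contractible. For $n\ge8$, no algorithm decides whether a critical point is forced.
\end{itemize}

We treat only unconstrained problems. Smoothness of the perturbations matters: if Lipschitz perturbations are allowed and criticality is defined by the limiting subdifferential, then only minimizers are forced (Proposition~\ref{nonsmooth}). For $n=4,5$ we do not compute the least number of critical points, and we settle the existence question only for semi-algebraic functions. For general smooth functions on $\R^4$, the contractibility criterion would imply the smooth four-dimensional Schoenflies conjecture (Proposition~\ref{schoenflies}).

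For polynomials, \eqref{reg} is the tameness condition of Broughton \cite{Br}. The homological part of $m(f)$ is the classical lower bound given by the critical groups at infinity \cite{BL} or by the Conley index \cite{Co}. Smale \cite{Sm} proved that this bound is attained on compact simply connected cobordisms of dimension at least six with simply connected ends. For compact cobordisms without these hypotheses, and for corrections of the type $e_\pm$, see Sharko \cite{Sh}. Our count uses their handle calculus, for which we claim no novelty. Related local questions, on isolated critical points and isolated invariant sets, were studied by King \cite{K1,K2}, Dancer \cite{Da} and Reineck \cite{Re}. Homotopies of gradient fields on $\R^n$ are considered in \cite{BNP}. The five-dimensional example rests on a theorem of Akbulut \cite{A1,A2}. The undecidability result follows Novikov's method \cite{CL}; compare \cite{FK} for systems of equations that are not gradients.

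Section~\ref{S2} fixes the notation and recalls the tools. Sections~\ref{S3} and~\ref{S4} deal with smooth functions, Section~\ref{S5} with semi-algebraic functions and Section~\ref{S6} with polynomials.

\section{Preliminaries}\label{S2}

\subsection{Notation}
The closed ball and the sphere of radius $R$ about the origin of $\R^n$ are $\B_R$ and $\Sp_R$; we drop the index when $R=1$. Smooth means $C^\infty$. A \emph{Morse function} is a smooth function all of whose critical points, if any, are nondegenerate. A \emph{domain} in a manifold is a compact smooth submanifold of codimension zero, possibly with boundary. Isotopies of subsets are ambient.

Homology has integer coefficients, and $\widetilde H_{-1}(\emptyset)=\Z$. Contractible and simply connected spaces are nonempty and connected. The \emph{weight} $w(G)$ of a group $G$ is the least number of elements whose normal closure is $G$. Thus $w(G)=0$ only for the trivial group, and $w(G)\ge w(G^{\rm ab})$.

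\subsection{Subdifferentials at infinity}
By \cite[Proposition 4.4]{KNP}, the set $\partial f(\infty)$ consists of the limits of sequences $u_k\in\partial f(x_k)$ with $\|x_k\|\to\infty$, where $\partial f(x)$ is the limiting subdifferential. For smooth $f$ we therefore have
$$\kappa(f):=\operatorname{dist}(0,\partial f(\infty))=\liminf_{x\to\infty}\|\nabla f(x)\|\in[0,\infty].$$
We call $f$ \emph{regular at infinity} if it is smooth and $\kappa(f)>0$. Its critical set is then compact. If $g$ is smooth and Lipschitz at infinity, that is, Lipschitz outside some ball, then $\nabla g$ is bounded and
\begin{equation}\label{sum}
\partial(f+g)(\infty)\subset\partial f(\infty)+\partial g(\infty).
\end{equation}

\subsection{Handle decompositions}
Let an $n$-manifold be obtained from $L\times[0,1]$ by attaching finitely many handles on the side $L\times\{1\}$. A \emph{level} is the upper boundary at some stage of this construction. We use the following standard moves \cite[Sections 4--8]{Mi}.

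\begin{enumerate}[(M1)]
\item Attaching maps may be changed by isotopies. Handles may be ordered by index, and handles attached disjointly to one level may be attached in any order. A cancelling pair of indices $k$ and $k+1$ may be created in any small ball of a level.
\item Consecutive handles of indices $k$ and $k+1$ may be cancelled if the attaching sphere of the second meets the belt sphere of the first transversally in exactly one point.
\item Let $2\le k\le n-2$, and let some $k$-handles be attached to a connected level. Every change of basis of the free abelian group that they span is realized by sliding and reorienting them.
\item Let $n\ge6$ and $2\le k\le n-3$. If the levels below, between and above the two handles in (M2) are simply connected, then algebraic intersection number $\pm1$ is sufficient for cancellation.
\end{enumerate}

These moves are usually stated for compact $L$, and we need them for arbitrary $L$. Each move is performed near a compact set. This set consists of the handles concerned, together with the track of an isotopy, finitely many arcs or finitely many Whitney discs. The connectivity hypotheses serve only to provide these arcs and discs. Hence the moves are available for arbitrary $L$, and finitely many of them leave the product structure unchanged outside a compact set.

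\section{Level sets at infinity}\label{S3}

In this section $f$ is regular at infinity.

\begin{definition}
Let $T>0$ be such that all critical values of $f$ lie in $(-T,T)$. The \emph{level sets of $f$ at infinity} are $L_\pm=L_\pm(f):=f^{-1}(\pm T)$. We also put $W:=f^{-1}([-T,T])$.
\end{definition}

The field $\nabla f/\|\nabla f\|^2$ is bounded on $\{|f|\ge T\}$, so its flow identifies $\{\pm f\ge T\}$ with $L_\pm\times[T,\infty)$. Hence the diffeomorphism type of $L_\pm$ does not depend on $T$. Moreover $W$ is a deformation retract of $\R^n$, and so it is contractible.

The homotopy types of $L_\pm$ can be compared without any control on the derivative of the perturbation.

\begin{proposition}\label{interleave}
Let $f$ and $h$ be regular at infinity and suppose that
$$\limsup_{x\to\infty}\frac{|f(x)-h(x)|}{\|x\|}<\frac13\min\{\kappa(f),\kappa(h)\}.$$
Then $L_-(f)\simeq L_-(h)$ and $L_+(f)\simeq L_+(h)$.
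\end{proposition}

\begin{proof}
Choose $\delta$ larger than the upper limit and $c$ such that $3\delta<c<\min\{\kappa(f),\kappa(h)\}$. For $a$ large, the function $\rho(x):=(a^2+\|x\|^2)^{1/2}$ satisfies $|f-h|\le\delta\rho$ and $\|\nabla\rho\|\le1$. Choose $R$ such that $\|\nabla f\|\ge c$ and $\|\nabla h\|\ge c$ outside $\B_R$, and take $T>\max_{\B_R}(|f|+|h|)$. For $0\le s\le3\delta$ put
$$E_s(f):=\{f+s\rho\le-T\},$$
and define $E_s(h)$ in the same way. These sets miss $\B_R$.

On $E_0(f)$ the flow of $-\nabla f/\|\nabla f\|$ exists for all positive times. It decreases each of the functions $f+s\rho$ at rate at least $c-3\delta$. For $s<s'$, stopping the flow when it enters $E_{s'}(f)$ gives a deformation retraction of $E_s(f)$ onto $E_{s'}(f)$. The same holds for $h$. In the chain
$$E_{3\delta}(h)\subset E_{2\delta}(f)\subset E_\delta(h)\subset E_0(f),$$
the composite of any two consecutive inclusions is therefore a homotopy equivalence. So the middle inclusion has a left and a right homotopy inverse, and $L_-(f)\simeq L_-(h)$. For $L_+$, replace $f,h$ by $-f,-h$.
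\end{proof}

\begin{definition}\label{admissible}
A smooth function $g$ is an \emph{admissible perturbation} of $f$ if one of the following conditions holds:
\begin{enumerate}[(a)]
\item $g(x)=o(\|x\|)$ as $x\to\infty$, and $0\notin\partial(f+g)(\infty)$;
\item $g$ is Lipschitz at infinity, and $0\notin\partial f(\infty)+t\,\partial g(\infty)$ for all $t\in[0,1]$.
\end{enumerate}
\end{definition}

Smooth functions with compact support satisfy both conditions.

\begin{corollary}\label{invariance}
If $g$ is admissible, then $f+g$ is regular at infinity and $L_\pm(f+g)\simeq L_\pm(f)$.
\end{corollary}

\begin{proof}
In case (a), apply Proposition~\ref{interleave}. In case (b), the function $t\mapsto\min\{1,\kappa(f+tg)\}$ is continuous because $\nabla g$ is bounded, and it is positive on $[0,1]$ by \eqref{sum}. Since $g(x)=O(\|x\|)$, Proposition~\ref{interleave} applies to consecutive points of a fine subdivision of $[0,1]$.
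\end{proof}

We next localize the problem. A \emph{block} is a compact cobordism $N\subset W$ from a domain $K_-\subset L_-$ to a domain $K_+\subset L_+$ with the following property. The flow of $\nabla f/\|\nabla f\|^2$ identifies the closure of $W\setminus N$ with $(L_-\setminus\operatorname{int}K_-)\times[-T,T]$. The \emph{side} of $N$ is $\partial K_-\times[-T,T]$.

\begin{lemma}\label{block}
Given a compact subset of $W$, every sufficiently large domain $K_-\subset L_-$ is the bottom of a block containing that subset.
\end{lemma}

\begin{proof}
Let $\B_R$ contain the subset, with $\|\nabla f\|\ge c>0$ outside $\B_R$, and put $\ell:=2T/c$. Consider a point $x\in W$ with $\|x\|>R+\ell$. While it remains in $W$, the trajectory through $x$ stays within distance $\ell$ of $x$. Hence it misses $\B_R$ and runs from $L_-$ to $L_+$.

Let $\operatorname{int}K_-$ contain $L_-\cap\B_{R+\ell}$. The flow then embeds $(L_-\setminus\operatorname{int}K_-)\times[-T,T]$ properly in $W\setminus\B_R$. The image contains every point of $W$ at distance more than $\ell$ from $K_-\cup\B_R$. The closure of its complement is the required block.
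\end{proof}

By a \emph{decomposition of $W$} we mean a handle decomposition of a block on its bottom, trivial along its side, and extended by the product structure. Decompositions exist, and by Lemma~\ref{block} the moves (M1)--(M4) transform decompositions into decompositions. The usual correspondence between handles and critical points \cite[Section 3]{Mi} gives two facts.

\begin{itemize}
\item If $f$ is a Morse function, then $W$ has a decomposition with one handle for each critical point.
\item A decomposition with $q$ handles yields a Morse function on a block $N$ that has $q$ critical points and equals $f$ near $\partial N$. Extending it by $f$, we obtain a Morse function on $\R^n$ that has $q$ critical points and agrees with $f$ outside a compact set.
\end{itemize}

\section{Morse numbers at infinity}\label{S4}

Unless stated otherwise, $f$ is regular at infinity. A decomposition of $W$ with $c_k$ handles of index $k$ gives a chain complex $(\Z^{c_k},d_k)$ whose homology groups are
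$$H_k:=H_k(W,L_-)\cong\widetilde H_{k-1}(L_-).$$
These groups are therefore finitely generated. Let $b_k$ be the rank of $H_k$, and let $t_k$ be the least number of generators of its torsion subgroup. With $r_k:=\operatorname{rank}d_{k+1}$ we have
\begin{equation}\label{ranks}
c_k=b_k+r_{k-1}+r_k,\qquad r_k\ge t_k.
\end{equation}
Moreover $r_k=t_k$ exactly when no invariant factor of $d_{k+1}$ equals $1$. Turning the decomposition upside down gives $H_k(W,L_+)\cong H^{n-k}(W,L_-)$.

Let $G_\pm$ be the free product of the fundamental groups of the components of $L_\pm$. It is the trivial group if $L_\pm$ is empty.

\begin{lemma}\label{weight}
We have $t_1=t_{n-2}=0$ and
$$w(G_-^{\rm ab})=b_2+t_2,\qquad w(G_+^{\rm ab})=b_{n-2}+t_{n-3}.$$
Every decomposition satisfies $c_2\ge w(G_-)$ and $c_{n-2}\ge w(G_+)$.
\end{lemma}

\begin{proof}
The groups $H_1(W,L_\pm)\cong\widetilde H_0(L_\pm)$ are free, and $G_\pm^{\rm ab}\cong H_1(L_\pm)\cong H_2(W,L_\pm)$. The equalities follow from duality and the universal coefficient theorem.

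The union of a collar of $L_-$ with the handles of index at most $1$ is connected. Its fundamental group is $G_-*F$ with $F$ free. Since $W$ is simply connected, the $c_2$ attaching circles of the $2$-handles normally generate this group, and hence its quotient $G_-$. The last inequality is dual.
\end{proof}

\begin{definition}
Put $e_\pm:=w(G_\pm)-w(G_\pm^{\rm ab})$. The \emph{Morse number of $f$ at infinity} is
$$m(f):=\sum_{k=0}^n(b_k+2t_k)+2e_-+2e_+.$$
\end{definition}

This number is finite and depends only on the homotopy types of $L_\pm$. It vanishes exactly when $L_-$ and $L_+$ are acyclic and simply connected, that is, contractible.

\begin{example}
For a nondegenerate quadratic form of index $k$ we have $L_-\simeq S^{k-1}$ and $L_+\simeq S^{n-k-1}$, so $m(f)=1$. For $f(z)=\operatorname{Re}z^k$ on $\R^2$, each of $L_\pm$ consists of $k$ open arcs, so $m(f)=k-1$. Examples with $e_\pm>0$ are given in Section~\ref{S6}.
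\end{example}

\subsection{The number of forced critical points}

\begin{theorem}[exact multiplicity]\label{count}
Let $n\ne4,5$, and let $f\colon\R^n\to\R$ be regular at infinity.
\begin{enumerate}[{\rm (i)}]
\item If $g$ is admissible and $f+g$ is a Morse function, then $f+g$ has at least $m(f)$ critical points.
\item There is a smooth function $g$ with compact support such that $f+g$ is a Morse function with exactly $m(f)$ critical points.
\end{enumerate}
\end{theorem}

\begin{proof}
For admissible $g$, Corollary~\ref{invariance} gives $m(f+g)=m(f)$. By the two facts at the end of Section~\ref{S3}, it suffices to show that the least number of handles in a decomposition of $W$ is $m(f)$.

Since $W$ is connected, (M2) lets us cancel $0$-handles against $1$-handles until $c_0=b_0$. Dually, we can arrange that $c_n=b_n$.

\subsubsection*{Case 1: $n\ge6$}
By \eqref{ranks}, a decomposition has $\sum b_k+2\sum r_k$ handles. Lemma~\ref{weight} gives
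$$r_1+r_2\ge t_1+t_2+e_-,\qquad r_{n-3}+r_{n-2}\ge t_{n-3}+t_{n-2}+e_+.$$
The indices $1,2,n-3,n-2$ are distinct, and $r_k\ge t_k$ for the other indices. So there are at least $m(f)$ handles.

We now construct a decomposition attaining this bound, starting from one with $c_0=b_0$ and $c_n=b_n$. Let $W_k$ be the union of the collar of $L_-$ and the handles of index at most $k$, and let $M_k$ be its upper level. For $k=1,2$, the manifold $W_k$ is connected and is built on $M_k$ by dual handles of index at least $n-2$. Hence $M_k$ is connected and $\pi_1(M_k)=\pi_1(W_k)$. In particular $M_2$ is simply connected. As $\dim M_2\ge5$, any two families of $j$ disjoint circles in $M_2$ are isotopic.

\emph{Step 1.} Choose $b_1$ handles of index $1$ whose union with $W_0$ is connected. For any other $1$-handle, take a circle in $M_1$ that meets its belt sphere transversally once and misses the attaching regions of the $2$-handles. This circle also lies in $M_2$. Create a cancelling pair of indices $2,3$ in $M_2$, and move the attaching circle of the new $2$-handle onto the chosen circle. By (M1) and (M2), the new $2$-handle cancels the given $1$-handle. Repeating this, and doing the same from the top, we obtain $c_1=b_1$ and $c_{n-1}=b_{n-1}$. Now $\pi_1(M_1)=G_-$.

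\emph{Step 2.} Choose $w(G_-)$ disjoint circles in $M_1$ that normally generate $G_-$ and miss the attaching regions of the $2$-handles. Create $w(G_-)$ cancelling pairs of indices $2,3$ in $M_2$, and move the new attaching circles onto the chosen ones. The new $2$-handles can now be attached before the old ones. Their union $U_-$ with $W_1$ is simply connected, and so is its upper level. Construct $U_+$ in the same way from the top.

\emph{Step 3.} The part $V$ of $W$ between $U_-$ and $U_+$ has simply connected ends and handles of indices $2,\dots,n-2$ only. Attaching a handle of index $2,\dots,n-3$ to a simply connected level gives a simply connected level. Applying this from both ends, we see that all levels of $V$ are simply connected.

Like every finite free complex over $\Z$, the handle complex of $V$ is a direct sum of complexes of the forms $\Z$ and $\Z\xrightarrow{\,j\,}\Z$ with $j\ge1$. Realize such a splitting by (M3), and cancel all summands with $j=1$ by (M4).

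The handles of $U_+$ have index at least $n-2\ge4$. Therefore
$$H_2(U_-\cup V,U_-)\cong H_2(W,U_-)\cong H_1(U_-)=0,$$
and no $2$-handle is left in $V$. Dually, no $(n-2)$-handle is left in $V$. So $c_2=w(G_-)$ and $c_{n-2}=w(G_+)$. Now \eqref{ranks} and Lemma~\ref{weight} give
$$r_0=r_1=r_{n-2}=r_{n-1}=0,\qquad r_2=t_2+e_-,\qquad r_{n-3}=t_{n-3}+e_+.$$
For $3\le k\le n-4$, the map $d_{k+1}$ involves only handles of $V$ and has no invariant factor $1$, so $r_k=t_k$. The number of handles is thus $m(f)$.

\subsubsection*{Case 2: $n\le3$}
Here $L_\pm$ are orientable manifolds of dimension at most two with finitely generated homology. Hence they are interiors of compact manifolds, $t_k=e_\pm=0$, and $m(f)=\sum b_k$. The lower bound follows from \eqref{ranks}. For $n\le2$, it is attained once $c_0=b_0$ and $c_n=b_n$, by the Euler characteristic.

Let $n=3$. Choose a block $N$ such that $L_-\setminus\operatorname{int}K_-\cong\partial K_-\times[0,\infty)$. Then $N\simeq W$ and $K_\pm\simeq L_\pm$. So $N$ is contractible and its boundary is a $2$-sphere. Since $N\subset\R^3$, Alexander's theorem shows that $N$ is a ball after rounding corners. Its boundary is divided into $K_-$ and $K_+$ by the $s$ annuli of the side.

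If $s=0$, then $N$ is a single handle of index $0$ or $3$, and $m(f)=1$. If $s\ge1$, then $K_-$ and $K_+$ have $s+1$ components in total, so $m(f)=b_1+b_2=s-1$. Every diffeomorphism of the $2$-sphere extends over the ball. It is therefore enough to build, with $s-1$ handles, some ball whose boundary has the same pattern as $\partial N$.

For $s=1$ take $D^2\times[0,1]$. A pattern with $s\ge2$ arises from a pattern with $s-1$ annuli by inserting a disc of one sign in a region of the other sign. To insert a negative disc, add a disjoint copy of $D^2\times[0,1]$ and join its top to the given positive region by a $1$-handle. Inserting a positive disc is the dual operation. Induction on $s$ completes the proof.
\end{proof}

\subsection{Existence and stability}

\begin{theorem}[Fermat rule without a lower bound]\label{exist}
Let $f\colon\R^n\to\R$ be regular at infinity, and consider the following statements.
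\begin{enumerate}[{\rm (i)}]
\item At least one of $L_-$ and $L_+$ is not contractible.
\item For every smooth $g$ with $g(x)=o(\|x\|)$, there is $x\in\R^n\cup\{\infty\}$ such that $0\in\partial(f+g)(x)$.
\item For every admissible $g$, the function $f+g$ has a critical point.
\item The function $f$ forces a critical point.
\end{enumerate}
In every dimension, {\rm (i)} $\Rightarrow$ {\rm (iii)} $\Rightarrow$ {\rm (ii)} $\Rightarrow$ {\rm (iv)}. If $n\ne4,5$, the four statements are equivalent.
\end{theorem}

\begin{proof}
Suppose that $g$ is admissible and that $h:=f+g$ has no critical point. Then $\nabla h/\|\nabla h\|^2$ is bounded, and its flow gives $\R^n\cong L_\pm(h)\times\R$. By Corollary~\ref{invariance}, both sets $L_\pm(f)$ are contractible. Thus (i) implies (iii).

Statement (ii) is statement (iii) restricted to case (a) of Definition~\ref{admissible}. This case includes all smooth $g$ with compact support, so (ii) implies (iv). Finally, if (i) fails then $m(f)=0$. For $n\ne4,5$, Theorem~\ref{count}(ii) then shows that (iv) fails.
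\end{proof}

\begin{corollary}[stability]
Let $n\ne4,5$, let $f$ be any smooth function on $\R^n$, and put $f_u(x):=f(x)-\langle u,x\rangle$. On each component $\mathcal U$ of $\R^n\setminus\partial f(\infty)$, the number $m(f_u)$ is a constant $m$. The equation $\nabla f(x)=u$ has at least $m$ solutions for almost every $u\in\mathcal U$. If $m>0$, it has a solution for every $u\in\mathcal U$.
\end{corollary}

\begin{proof}
We have $\kappa(f_u)=\operatorname{dist}(u,\partial f(\infty))$. Hence $m(f_u)$ is locally constant on $\mathcal U$ by Proposition~\ref{interleave}. By Sard's theorem, $f_u$ is a Morse function for almost every $u$. Apply Theorems~\ref{count} and~\ref{exist}.
\end{proof}

For nonsmooth perturbations, the lower bound assumed in \cite{KNP} is necessary.

\begin{proposition}\label{nonsmooth}
Let $f\colon\R^n\to\R$ be locally Lipschitz with $0\notin\partial f(\infty)$. Then $f$ is bounded from below if and only if, for every Lipschitz function $g$ with compact support, there is $x\in\R^n$ with $0\in\partial(f+g)(x)$.
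\end{proposition}

\begin{proof}
If $f$ is bounded from below, then $f+g$ has a minimizer by \cite[Theorem 6.1]{KNP}.

Suppose that $f$ is not bounded from below. Choose $R$ such that $0\notin\partial f(x)$ outside $\B_R$, and choose $a$ with $f(a)+2<\min_{\B_R}f$. Put
$$q(x):=f(a)+1+\psi(\|x-a\|^2),$$
where $\psi$ is smooth, $\psi(0)=0$ and $\psi'>0$. We can choose $\psi$ so that $q<f$ on $\B_R$ and $q>f$ outside a compact set. Then $h:=\min\{f,q\}$ differs from $f$ by a Lipschitz function with compact support.

Every element of $\partial h(x)$ is a subgradient of one of the functions attaining the minimum at $x$ \cite[Proposition 4.9]{Mo}. If $f$ attains it, then $x\notin\B_R$. If $q$ attains it, then $x\ne a$. Hence $0\notin\partial h(x)$ for all $x$.
\end{proof}

The next result shows why dimension four is left open in Theorem~\ref{exist}.

\begin{proposition}\label{schoenflies}
Suppose that {\rm (iv)} implies {\rm (i)} in Theorem~\ref{exist} for $n=4$. Then every domain $\Delta\subset\R^4$ whose boundary is diffeomorphic to $S^3$ is diffeomorphic to the $4$-ball.
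\end{proposition}

\begin{proof}
In $\R^3\times\R$, with coordinates $(y,t)$, replace the unit ball by $\Delta$. The resulting manifold $M$ is diffeomorphic to $\operatorname{int}\Delta$, and hence to $\R^4$ by Mazur's theorem \cite{Ma}. Give $M$ the Euclidean metric coming from such a diffeomorphism.

Choose a smooth function $\lambda\ge1$ on $\R^3\times\R$ such that $\lambda\ge\|\partial_t\|$ outside a compact set, the norm being taken in this metric. Put $f(y,t):=\int_0^t\lambda(y,s)\,ds$ outside $\Delta$, and extend $f$ smoothly over $\Delta$. Then $\kappa(f)\ge1$, and $L_\pm$ are graphs over $\R^3$.

By assumption, some function $h$ without critical points agrees with $f$ outside a compact set. Choose a vector field $X$ with $Xh>0$ that equals $\partial_t$ outside a compact set. For large $r$, consider the box $\{\|y\|\le r,\ |t|\le r\}$ with $\Delta$ inserted. All trajectories of $X$ in this box run from its bottom to its top, so the box is diffeomorphic to $D^3\times[0,1]$. After rounding corners, the box is also $\Delta$ with a collar attached.
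\end{proof}

\section{Semi-algebraic functions}\label{S5}

In this section $f$ is semi-algebraic and regular at infinity. We refer to \cite{BCR} for curve selection and Hardt's triviality theorem. For a smooth function $F$ and a point $x\ne0$, consider the condition
\begin{equation}\label{star}
\nabla F(x)=\lambda x\ \text{ with }\lambda\in\R\quad\Longrightarrow\quad\lambda F(x)>0.
\end{equation}
If it holds on $\Sp_r$, then $0$ is a regular value of $F|_{\Sp_r}$.

\begin{lemma}\label{link}
For $R$ large, $f$ satisfies \eqref{star} whenever $\|x\|\ge R$, and
$$L_\pm\simeq A_\pm:=\{\theta\in\Sp\mid\pm f(R\theta)\ge0\}.$$
\end{lemma}

\begin{proof}
We claim that, for $\|x\|$ large,
\begin{equation}\label{angle}
f(x)\le0\quad\Longrightarrow\quad\langle\nabla f(x),x\rangle\le\tfrac12\|\nabla f(x)\|\,\|x\|.
\end{equation}
Otherwise \eqref{angle} fails along a semi-algebraic curve $x(r)=r\theta(r)$ with $\|\theta(r)\|=1$ and $r\to\infty$. Since $\theta$ is bounded and semi-algebraic, $r\theta'(r)\to0$. For large $r$ we get $(f\circ x)'(r)\ge\frac14\|\nabla f(x(r))\|$. Hence $f(x(r))\to+\infty$, a contradiction. Applying \eqref{angle} to $f$ and to $-f$ gives \eqref{star}.

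By Hardt's theorem, $E:=\{f\le0,\ \|x\|\ge R\}$ is homeomorphic to $A_-\times[R,\infty)$ for large $R$. By \eqref{angle}, the bounded field
$$-\frac{\nabla f}{\|\nabla f\|}+\frac34\,\frac{x}{\|x\|}$$
increases $\|x\|$ on $E$ and decreases $f$ at rate at least $\frac14\|\nabla f\|$. For $T>\max_{\B_R}|f|$, its flow gives a deformation retraction of $E$ onto $\{f\le-T\}$. Thus $A_-\simeq L_-$, and likewise $A_+\simeq L_+$.
\end{proof}

The sets $A_\pm$ are complementary domains of $\Sp$. Up to isotopy they do not depend on $R$. We call them the \emph{links of $f$ at infinity}.

\begin{lemma}\label{glue}
Let $F$ be a smooth function on $\B$ that has no critical points and satisfies \eqref{star} on $\Sp$. If $\{F\le0\}\cap\Sp$ is isotopic to $A_-$, then $f$ does not force a critical point.
\end{lemma}

\begin{proof}
We may assume $R>1$. For some $\epsilon>0$, the function $F$ satisfies \eqref{star} when $1-\epsilon\le\|x\|\le1$. The functions $F|_{\Sp}$ and $\theta\mapsto f(R\theta)$ are joined by a path of functions on $\Sp$ that have $0$ as a regular value: first compose with the isotopy, then interpolate linearly. Hence there is a smooth function $\Phi$ on $\R^n$ such that
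\begin{itemize}
\item $\Phi=F$ for $\|x\|\le1-\epsilon/2$, and $\Phi=f$ for $\|x\|\ge2R$;
\item $0$ is a regular value of $\Phi|_{\Sp_r}$ for every $r\ge1-\epsilon$.
\end{itemize}
Let $\Gamma$ be the closed set of all critical points of the functions $\Phi|_{\Sp_r}$ with $r\ge1-\epsilon$. The quotient $\partial_r\Phi/\Phi$ is continuous on $\Gamma$. By \eqref{star} it is positive unless $r\in[1-\epsilon/2,2R]$. On this interval it is larger than some constant $-C$.

Take a smooth nondecreasing function $\psi$ that is constant on $[0,1-\epsilon]$, vanishes on $[3R,\infty)$, and satisfies $\psi'\ge C$ on $[1-\epsilon/2,2R]$. Put $h(x):=e^{\psi(\|x\|)}\Phi(x)$. A critical point of $h$ would lie in $\Gamma$ and satisfy $\psi'+\partial_r\Phi/\Phi=0$, which is impossible. Finally, $h=f$ outside $\B_{3R}$.
\end{proof}

\begin{theorem}[criterion in all dimensions]\label{semi}
Let $f\colon\R^n\to\R$ be semi-algebraic and regular at infinity. The following statements are equivalent.
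\begin{enumerate}[{\rm (i)}]
\item The function $f$ does not force a critical point.
\item There is a diffeomorphism $A_-\to A_+$ that fixes every point of $\partial A_-=\partial A_+$.
\end{enumerate}
They imply, and for $n\ne5$ are equivalent to, the statement
\begin{enumerate}
\item[{\rm (iii)}] Both $A_-$ and $A_+$ are contractible.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). Let $h$ have no critical points and agree with $f$ near $\Sp_R$, with $R$ large. Regard $A_\pm$ as subsets of $\Sp_R$. There is a vector field $X$ with $Xh>0$ everywhere and $\langle X(x),x\rangle=f(x)$ near $\Sp_R$. Both conditions are convex in $X$, so it suffices to satisfy them locally. This is clear where $\nabla f(x)$ and $x$ are linearly independent. Near the other points of $\Sp_R$, the field $f(x)x/\|x\|^2$ will do, by \eqref{star}.

For $u:=\|x\|^2-R^2$ we have $Xu=2f$ and $X^2u>0$ near $\Sp_R$. So trajectories enter $\B_R$ transversally through $\operatorname{int}A_-$ and leave it transversally through $\operatorname{int}A_+$. Along $\partial A_-$ they touch the ball from outside. No trajectory stays in $\B_R$ for an infinite time, because $Xh>0$. Following the flow therefore defines a diffeomorphism $\operatorname{int}A_-\to\operatorname{int}A_+$.

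Near a point of $\partial A_-$, the Morse lemma with parameters gives coordinates $(t,y)$ in which the trajectories are the $t$-lines and $u=t^2-y_1$. In these coordinates our map is $(t,y)\mapsto(-t,y)$. Hence it extends to a diffeomorphism as in (ii).

\smallskip
(ii) $\Rightarrow$ (iii). The diffeomorphism shows that $A_-$ is a nonempty proper subset of $\Sp$ and a retract of $\Sp$. Its inclusion in $\Sp$ is null-homotopic, so $A_-$ is contractible. The same holds for $A_+$.

\smallskip
(iii) $\Rightarrow$ (i) for $n\ne5$. If $n\ne4$, this follows from Lemma~\ref{link} and Theorem~\ref{exist}. If $n=4$, the boundary of the contractible domain $A_-\subset S^3$ is a $2$-sphere. By Alexander's theorem, $A_-$ is isotopic to a hemisphere. Apply Lemma~\ref{glue} with $F(x)=x_1$.

\smallskip
(ii) $\Rightarrow$ (i) for $n=5$. Consider the compact smooth $5$-manifold
$$Q:=\{(\theta,t)\in\Sp\times\R\mid f(R\theta)+t^2\le0\}.$$
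It deformation retracts onto $A_-$, so it is contractible. Its boundary is the double of $A_-$. By (ii) and the uniqueness of collars, there is a diffeomorphism $\beta\colon\partial Q\to\Sp$ that maps $\{\pm t\ge0\}$ onto $A_\pm$.

The manifold $Q\cup_\beta\B$ is a homotopy $5$-sphere, and hence is diffeomorphic to $S^5$ \cite[Section 9]{Mi}. By the disc theorem, we may choose this diffeomorphism to be a standard embedding on $\B$. It follows that $\beta$ extends to a diffeomorphism $Q\to\B$.

Let $F$ and $Y$ be the function and the vector field on $\B$ that correspond to $t$ and $\partial_t$. Then $YF=1$, and on $\Sp$ the number $\langle Y(x),x\rangle$ has the sign of $F(x)$. If $\nabla F(x)=\lambda x$ at a point of $\Sp$, then $1=\lambda\langle Y(x),x\rangle$, and so $\lambda F(x)>0$. Lemma~\ref{glue} applies.
\end{proof}

\section{Applications to polynomials}\label{S6}

By a \emph{nonsingular odd form} we mean a homogeneous polynomial $P$ of odd degree $d\ge3$, with integer coefficients, whose only real critical point is the origin. Then $\|\nabla P(x)\|\ge c\|x\|^{d-1}$ for some $c>0$. So $\partial P(\infty)=\emptyset$, and the links of $P$ satisfy $A_+=-A_-$.

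Let $q$ be a polynomial of degree less than $d$, and let $\chi$ be a smooth function with compact support that equals $1$ near $\B$. For large $r$, the functions $P+q$ and $P+\chi(\cdot/r)q$ agree near $\B_r$ and have no critical points outside it. Hence lower bounds for compactly supported perturbations of $P$ apply to every polynomial with leading form $P$.

Our examples come from the following construction. Let $A_0$ and $B_0$ be nonempty connected complementary domains of $\Sp$. Choose a small ball about a point of $\partial A_0$ in which $A_0$ is a half-ball, and enlarge it by a diffeomorphism of $\Sp$. We may then assume that $A_0$ coincides with $\{x_1\le0\}$ near $\Sp\setminus U$, where $U$ is a small open cap centered at $(0,\dots,0,1)$. Define a domain $A$ by
\begin{equation}\label{odd}
A\setminus(-U):=A_0\setminus(-U),\qquad A\cap(-U):=-(B_0\cap U).
\end{equation}

\begin{lemma}\label{realize}
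We have $A\simeq A_0\vee B_0$, and $A$ is isotopic to the link $A_-$ of a nonsingular odd form.
\end{lemma}

\begin{proof}
The disc $A\cap\{x_n=0\}$ cuts $A$ into two pieces, homeomorphic to $A_0$ and $B_0$. This proves the first assertion.

The domain complementary to $A$ is $-A$. Write $A=\{\varphi\le0\}$, where $0$ is a regular value of $\varphi$. Replacing $\varphi(x)$ by $\varphi(x)-\varphi(-x)$, we may assume that $\varphi$ is odd. Approximate $\varphi$ in $C^1(\Sp)$ by an odd polynomial with rational coefficients. A close approximation preserves the regularity of the value $0$ and the isotopy class of $A$.

Multiply the homogeneous parts of this polynomial by suitable powers of $\|x\|^2$, and clear denominators. The result is a form $P$ of odd degree at least $3$. By Euler's identity, a critical point of $P$ on $\Sp$ would be a critical zero of $P|_{\Sp}$. So $P$ is nonsingular.
\end{proof}

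\subsection{Critical points that homology does not detect}

\begin{lemma}\label{acyclic}
Let $K$ be a finite acyclic simplicial complex of dimension $k\ge2$, and let $n\ge2k+2$. There is a nonsingular odd form $P$ in $n$ variables whose links are homotopy equivalent to $K$. It satisfies $m(P)=4w(\pi_1(K))$.
\end{lemma}

\begin{proof}
Embed $K$ in $\Sp$, and let $A_0$ be a smooth regular neighborhood of $K$. The complementary domain $B_0$ is acyclic by Alexander duality. It is simply connected because $K$ has codimension at least three. Hence $B_0$ is contractible, and Lemma~\ref{realize} gives $P$. By Lemma~\ref{link}, we have $b_j=t_j=0$ for all $j$ and $e_\pm=w(\pi_1(K))$.
\end{proof}

\begin{theorem}
For every $n\ge6$ there is a nonsingular odd form $P$ in $n$ variables with the following properties.
\begin{enumerate}[{\rm (i)}]
\item The degree of $\nabla P$ and all the groups $H_k$ vanish, and the Conley index of the origin for the flow of $-\nabla P$ is trivial.
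\item Every polynomial with leading form $P$ has a real critical point. It has at least four if it is a Morse function.
\end{enumerate}
\end{theorem}

\begin{proof}
The binary icosahedral group $\langle a,b\mid a^5=b^3=(ab)^2\rangle$ is perfect and has weight one. This presentation has two generators and two relations, so its $2$-complex $K$ is acyclic. Triangulate $K$ and take $P$ from Lemma~\ref{acyclic}. Then $m(P)=4$, and (ii) follows from Theorems~\ref{count} and~\ref{exist}.

The degree of $\nabla P$ is $\sum(-1)^kb_k=0$. By Euler's identity, $\B$ is an isolating block for the flow of $-\nabla P$, with exit set $A_-$. The Conley index is therefore the homotopy type of $\B/A_-$, which is the suspension of $K$. This space is acyclic and simply connected, and hence contractible.
\end{proof}

\subsection{Dimension five}

We use the following theorem of Akbulut \cite{A1,A2}; see \cite{AM} for a short proof.

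\begin{lemma}\label{cork}
There is a link $J_1\cup J_2\subset S^3$, with unknotted components and linking number $\pm1$, that has the following property. Let $C$ be obtained from the $4$-ball by removing a tubular neighborhood of a standard disc bounded by $J_1$ and attaching a $0$-framed $2$-handle along $J_2$. Then a meridian $\gamma\subset\partial C$ of $J_1$ does not bound a smoothly and properly embedded disc in $C$.
\end{lemma}

\begin{theorem}
There is a nonsingular odd form $P$ in five variables that forces a critical point, although $L_-(P)$ and $L_+(P)$ are contractible. In particular, Theorem~\ref{count}{\rm (ii)} and the equivalence in Theorem~\ref{exist} fail for $n=5$.
\end{theorem}

\begin{proof}
Regard $S^3$ as the equator of $\Sp=S^4$. Push a disc $D_1$ spanning $J_1$ into the lower hemisphere, and a disc $D_2$ spanning $J_2$ into the upper one. Let $A_0$ be the lower hemisphere with a tubular neighborhood of $D_1$ removed and one of $D_2$ added, with corners rounded. Then $A_0\cong C$. The complementary domain $B_0$ has the same description with the roles of the two components exchanged.

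Each of $A_0$ and $B_0$ is $S^1\times D^3$ with a $2$-handle attached along a generator of the fundamental group. So both are contractible. The meridian $\gamma$ bounds a smooth disc $\Delta$ in $B_0$, namely a fiber of the tubular neighborhood of $D_1$.

Carry out the construction \eqref{odd} with the small ball chosen disjoint from $\Delta$. Then $\Delta\subset U$, so $\gamma$ bounds a properly embedded disc in the domain $-A$ complementary to $A$. It bounds no such disc in $A$. Indeed, $A\subset A_0\cup(-U)$, and $A_0$ is standard in $\{x_n<0\}$. A diffeomorphism of $\Sp$ supported in $\{x_n<0\}$ therefore pushes $A$ into $A_0$. It fixes a neighborhood of $\gamma$, so a disc in $A$ would contradict Lemma~\ref{cork}.

Consequently, no diffeomorphism $A\to-A$ fixes $\partial A$ pointwise. This property is invariant under isotopy. By Theorem~\ref{semi}, the form $P$ given by Lemma~\ref{realize} forces a critical point. On the other hand, $L_\pm(P)\simeq A_0\vee B_0$ is contractible.
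\end{proof}

\subsection{Undecidability}

By the Tarski--Seidenberg theorem, one can decide whether a polynomial with integer coefficients satisfies \eqref{reg}, is bounded from below, or has a critical point. This does not extend to forced critical points.

\begin{theorem}
Fix $n\ge8$. No algorithm decides whether a given nonsingular odd form in $n$ variables forces a critical point.
\end{theorem}

\begin{proof}
No algorithm decides, from a finite presentation of a group $G$ known to satisfy $H_1(G)=H_2(G)=0$, whether $G$ is trivial. This is Novikov's refinement of the Adian--Rabin theorem; see \cite{CL}. We reduce this problem to ours.

Let $K_0$ be the $2$-complex of such a presentation. The group $H_2(K_0)$ is free. Since $H_2(G)=0$, Hopf's exact sequence shows that all its classes are spherical. Attaching $3$-cells along a basis of $H_2(K_0)$ gives a finite acyclic complex of dimension at most three with fundamental group $G$. Up to homotopy, we may take it simplicial of dimension three. By Lemma~\ref{acyclic}, there is a nonsingular odd form $P$ in $n$ variables whose link $A_-$ is acyclic with fundamental group $G$.

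Such a form can be found effectively. Enumerate the odd forms with integer coefficients. For each one we can test nonsingularity and triangulate $\{P\le0\}\cap\Sp$ \cite{BPR}. From the triangulation we compute the homology and a presentation of the fundamental group. For all forms with acyclic link, search in parallel for a sequence of Tietze transformations leading to the given presentation of $G$. By the previous paragraph, one of these searches terminates.

The links of the form found in this way are contractible if and only if $G$ is trivial. By Theorem~\ref{semi}, the form forces a critical point if and only if $G$ is nontrivial.
\end{proof}

\end{document}
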